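\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\let\geq\geqslant
\let\leq\leqslant
\let\eps\varepsilon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fitting a Graph to Low-Dimensional Data in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman (ICML~2009) fit a weighted graph to $n$
  points in $\Reals^d$ by solving a convex program with a variable for
  every pair of points.  Their \emph{hard} graph gives every point
  weighted degree at least one, and their \emph{soft} graph allows a
  prescribed mean squared shortfall.  We give an approximation scheme
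  for the soft graph that runs in $n^{1+o(1)}$ time in every fixed
  dimension, for all point sets of polynomial spread.  The computed
  graph fits at least as well as the optimal one, and its shortfall is
  larger by at most~$\eps$.  In contrast, under the Hitting Set
  Conjecture, finding a constant-factor approximation of the hard
  graph takes almost quadratic time when the dimension is a large
  constant.  We also show that restricting the edges to the planar
  Delaunay triangulation loses a factor $\Theta(n^2)$ in the worst
  case.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification and regression
start by turning a set of feature vectors into a weighted graph.  The
usual recipes join each point to its near neighbors and let the weight
decay with the distance.  An alternative is to let an optimization
problem choose the edges and their weights
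together~\cite{daitch09,kalofolias16}.  This removes the need to pick
a length scale, but it is expensive, because every pair of points
becomes a variable.

We study the formulation of Daitch, Kelner, and
Spielman~\cite{daitch09}.  Let $P$ be a set of $n$ points
in~$\Reals^d$, and let $w$ assign a weight $w_{pq} = w_{qp} \geq 0$ to
each pair of distinct points.  The \emph{degree} of $p$ and the
\emph{force} at $p$ are
\[
\deg_w(p) = \sum_q w_{pq}, \qquad v_w(p) = \sum_q w_{pq}(q-p).
\]
The \emph{quality measure} and the \emph{deficit} of $w$ are
\[
Q(w) = \sum_{p \in P} \|v_w(p)\|^2, \qquad
D(w) = \frac 1n \sum_{p \in P} \big(1-\deg_w(p)\big)_+^2,
\]
where $t_+ = \max\{t,0\}$.  For $0 \leq \alpha < 1$, let $\OPT_\alpha$
be the minimum of $Q(w)$ subject to $D(w) \leq \alpha$.  Daitch et
al.\ call a minimizer a \emph{hard graph} if $\alpha = 0$, and an
\emph{$\alpha$-soft graph} otherwise.  The soft graph is meant for
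data with outliers.  They proved that $(d+1)n$ edges always suffice,
and reported good results on standard learning tasks.

The optimal graph is thus sparse, but we do not know in advance where
its edges are.  A method that looks at all variables needs
$\Omega(n^2)$ time, and general-purpose bounds are higher still.  For
a linear program of the same shape, for instance, the method of Lee
and Sidford~\cite{lee15} takes $\tilde O(n^{5/2})$ time.  Cheng,
Cheong, Lee, and Ren~\cite{cheng21} set out to beat quadratic
programming by using the geometry of the problem.  On a line only
consecutive points need to be joined, and they computed the hard graph
for this case in $O(n^2)$ time.  They asked for an algorithm in higher
dimensions.  Based on experiments, they also suggested that the
Delaunay triangulation may yield a provably good approximation in the
plane.  We are not aware of a published subquadratic algorithm with a
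constant approximation factor for any $d \geq 2$, for either the hard
or the soft graph.

Two examples show what makes approximation difficult.  First, place
$n$ points evenly on a circle, with consecutive points at distance
one.  The cycle with weights $1/2$ has $Q = \Theta(1/n)$, because the
two edges at each point almost cancel.  Increasing a single weight
by~$\eps$ raises $Q$ to~$\Omega(\eps^2)$.  We therefore cannot sample
edges, round weights, or cut the instance into independent pieces.
Second, put two more rings of points close to this circle, one on each
side.  Three cycles still achieve $Q = O(1/n)$.  But the new rings can
hide the points of the middle ring from each other, and then every
admissible subgraph of the Delaunay triangulation has $Q = \Omega(n)$.
Proximity alone does not identify the right edges.

Our main result (Theorem~\ref{thm:main}) is an approximation scheme
for every fixed dimension.  Given $\alpha$ and~$\eps$, it computes
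weights $w$ with
\[
Q(w) \leq \OPT_\alpha \qquad\text{and}\qquad D(w) \leq \alpha+\eps .
\]
The \emph{spread} of $P$ is the ratio of its largest to its smallest
distance.  For fixed $\eps$ and polynomial spread, the expected
running time and the number of edges are
\[
n \cdot 2^{O(\sqrt{\log n \log\log n})} = n^{1+o(1)} .
\]
Nothing else is assumed about the points.  For $\alpha = 0$ we obtain
a graph with $Q \leq (1+\eps)\OPT_0$ that satisfies all but $\eps n$
of the hard degree constraints.

Some such relaxation appears to be necessary.  Under the Hitting Set
Conjecture~\cite{abboud16}, no $O(n^{2-\xi})$ time bound holds in all
fixed dimensions for finding a constant-factor approximation that
satisfies \emph{every} degree constraint, and even a factor $n^{0.49}$
is out of reach in almost-linear time (Theorem~\ref{thm:hard}).
Finally, the second example above is the worst possible: the Delaunay
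triangulation approximates the hard graph within a factor of
$\Theta(n^2)$, no better than the nearest neighbor graph
(Theorem~\ref{thm:delaunay}).

The algorithm rests on a structure theorem
(Theorem~\ref{thm:structure}).  From $P$ alone we build a graph with
Steiner points and treewidth $n^{o(1)}$ that can imitate the forces
and degrees of every graph on~$P$ of bounded weighted degree.  The
Steiner points play the role of the portals of Arora~\cite{arora98}.
The cells of our hierarchy, however, are not cubes.  They are
ellipsoids, possibly very thin, whose shapes come from an optimal
transport map between the data and a cube.  They resemble the sections
used to study the Monge--Amp\`ere equation~\cite{caffarelli96}.  We
optimize over the portal graph with the solver of Dong, Lee, and
Ye~\cite{dong21}, and then remove the portals.

\section{Monotone vector fields}

Until Section~\ref{sec:lower}, the dimension $d$ is fixed and hidden
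constants may depend on it.  We use the Real-RAM model with square
roots.  Forces and degrees are defined as above for weights on any
finite point set.

A \emph{field} $y$ assigns a vector $y(x) \in \Reals^d$ to each point
$x$ of some subset of~$\Reals^d$.  Put
\[
e_y(x,x') = \ip{y(x)-y(x')}{x-x'} .
\]
The field is \emph{monotone} if $e_y(x,x') \geq 0$ for all pairs.  The
\emph{work} of $w$ against $y$ is
\begin{equation}
  W(w,y) := \sum_{\{x,x'\}} w_{xx'}\, e_y(x,x')
  = -\sum_x \ip{v_w(x)}{y(x)} .
  \label{eq:work}
\end{equation}
This is the duality between stresses and expansive motions known from
rigidity theory (see, e.g.,~\cite{connelly03}).  When we change
coordinates by a matrix, we transform fields by its inverse transpose,
so that $e_y$ is unchanged.  For a norm $\|\cdot\|_a$ on points, we
measure fields in the dual norm $\|y\|_a^* = \max\{\ip yx : \|x\|_a
\leq 1\}$.  We need two classical extension results.

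\begin{lemma}
  \label{lem:extend}
  Let $y$ be a monotone field on a finite set.
  \begin{enumerate}
  \item[(a)] If the values of $y$ lie in a closed ball, then $y$
    extends to a monotone field on any finite superset, with values in
    the same ball.
  \item[(b)] If $e_y > 0$ for all pairs of distinct points, then $y$
    extends to a continuous monotone field on~$\Reals^d$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part~(a) is the theorem of Debrunner and Flor~\cite{debrunner64},
  applied to one new point at a time.  For~(b) we follow
  Minty~\cite{minty62}.  The map $x+y(x) \mapsto x-y(x)$ has Lipschitz
  constant less than one.  By Kirszbraun's theorem it extends to a
  contraction $T$ of~$\Reals^d$.  Then $t \mapsto (t+T(t))/2$ is a
  homeomorphism of~$\Reals^d$, and $(t+T(t))/2 \mapsto (t-T(t))/2$ is
  the required field.
\end{proof}

We will give up on a small fraction of the points.  The next lemma
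ensures that the remaining points do not depend on them for much of
their degree.

\begin{lemma}
  \label{lem:degree}
  For all weights $w$ on $P$ and all $\eps > 0$, there are weights
  $w^*$ on $P$ with $Q(w^*) \leq Q(w)$, $D(w^*) \leq D(w)+4\eps$, and
  all degrees at most~$1/\eps$.
\end{lemma}
\begin{proof}
  Let $L$ be the Laplacian of~$w$.  The matrix $M = (I+\eps L)^{-1}$
  is symmetric and entrywise non-negative, its rows sum to one, and
  its spectral norm is one.  Hence $(I-M)/\eps = ML$ is the Laplacian
  of non-negative weights $w^*$ with degrees at most~$1/\eps$.  The
  forces of $w^*$ are obtained by applying $M$ to those of~$w$, so
  $Q(w^*) \leq Q(w)$.

  Fix $p$ and let $s = 1-M_{pp} = \eps\deg_{w^*}(p)$.  For $q \neq p$
  we have $M_{qp} \leq s$.  The $(p,p)$-entry of $(I+\eps L)M = I$
  gives
  \[
  s = \eps\sum_q w_{pq}(M_{pp}-M_{qp}) \geq \eps \deg_w(p)(1-2s).
  \]
  Thus $\deg_{w^*}(p) \geq \deg_w(p)/(1+2\eps\deg_w(p)) \geq
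  \min\{1,\deg_w(p)\}-2\eps$.  The claim follows because $(1-t)_+^2$
  is non-increasing and $2$-Lipschitz for $t \geq 0$.
\end{proof}

\section{A hierarchy of ellipsoids}

A \emph{cluster} $a$ consists of a point set, a center~$c_a$, and a
norm $\|\cdot\|_a$ that comes from an inner product.  We write $E_a(t)
= \{x : \|x-c_a\|_a \leq t\}$.

\subsection{Splitting one cluster}

The following lemma splits a point set into clusters with two
competing properties.  \emph{One} bounded monotone field pulls the
clusters apart by about~$1/R$, while \emph{every} bounded monotone
field varies by only about $1/R$ on an average cluster.  The important
point is that the loss $\Gamma$ in these two estimates grows only
polylogarithmically with~$R$.

\begin{lemma}
  \label{lem:split}
  Let $R$ be sufficiently large, and let $1/R \leq \eta \leq 1/2$.
  There is a number $\Gamma = O((\eta^{-1}\log R)^{d+1})$ with the
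  following property.  Given a set $X$ of $m$ points in the unit ball,
  we can compute in $mR^{O(1)}$ time at most $R^{O(1)}$ clusters $a$,
  whose point sets $X_a$ are disjoint and cover all but $\eta m$
  points of~$X$, such that:
  \begin{enumerate}
  \item[(i)] $c_a \in X_a \subseteq E_a(1)$, and $\sqrt R\,\|x\| \leq
    \|x\|_a \leq \Gamma R\,\|x\|$ for all~$x$.
  \item[(ii)] There is a monotone field $g$ on $X$ with $\|g\| \leq 1$
    such that, for $p \in X_a$, $q \in X_b$ and $a \neq b$,
    \[
    e_g(p,q) \geq \frac{1+\|p-q\|_a+\|p-q\|_b}{\Gamma R}.
    \]
  \item[(iii)] Let $y$ be a continuous monotone field on $\Reals^d$
    with $\|y(x)\| \leq 1$ for $\|x\| \leq 2$, and let $\omega_a$ be
    the diameter of $y(E_a(3))$ in the norm $\|\cdot\|_a^*$.  Then
    $\sum_a |X_a|\,\omega_a \leq \Gamma m/R$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We construct a convex function and use its Hessian to define the
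  norms.

  \paragraph{The transport.}
  We first spread $X$ almost evenly over the cube $[0,1]^d$, using a
  crude version of the scaling algorithm for entropic optimal
  transport~\cite{cuturi13}.  All integrals below are over this cube.
  Take a grid of side length~$R^{-4}$.  It has $s = O(R^{4d})$ cells
  that meet~$X$.  Let cell $j$ contain $m_j$ points of~$X$, let $x_j$
  be one of them, and put $\mu_j = (m_j/m+1/s)/2$, so that $\sum_j
  \mu_j = 1$.  For positive numbers $\theta_j$, define
  \[
  S(z) = \sum_j \theta_j \exp(R\ip z{x_j}), \qquad
  \pi_j(z) = \frac{\theta_j \exp(R\ip z{x_j})}{S(z)}, \qquad
  \bar\pi_j = \int \pi_j .
  \]
  Start with all $\theta_j = 1$.  In each step, estimate every
  $\bar\pi_j$ within a factor of two, and double one $\theta_j$ whose
  estimate is below~$\mu_j/4$.  The step increases the potential
  $\sum_j \mu_j\ln\theta_j - \int\ln S$ by
  \[
  \mu_j\ln 2 - \int\ln(1+\pi_j) \geq \mu_j(\ln 2 - 1/2) \geq 1/(12s).
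  \]
  The potential is initially at least $-\sqrt d R-\ln s$, and it never
  exceeds $\sqrt d R$.  So the process stops after $R^{O(1)}$ steps,
  with $\bar\pi_j \geq \mu_j/8$ for all~$j$.

  For $x \in \Reals^d$, define
  \[
  \Lambda(x) = \ln\int \frac{\exp(R\ip zx)}{S(z)}\,dz, \qquad
  \nu_x(z) = \frac{\exp(R\ip zx-\Lambda(x))}{S(z)} .
  \]
  Then $\nu_x$ is a probability density on the cube, and it is
  log-concave because $\ln S$ is convex.  For a point $p$ in cell $j$
  we have $\nu_p \leq 2\nu_{x_j} = 2\pi_j/\bar\pi_j$.  Since $m_j \leq
  2m\mu_j$ and $\sum_j\pi_j = 1$,
  \begin{equation}
    \sum_{p \in X}\nu_p(z) \leq 32m \qquad\text{for all } z.
    \label{eq:even}
  \end{equation}

  \paragraph{The local norms.}
  Let $\bar z_x$ and $\Sigma_x$ be the mean and the covariance matrix
  of~$\nu_x$.  The function $\Phi(x) = \Lambda(x)+R\|x\|^2/2$ has
  gradient $R(\bar z_x+x)$ and Hessian $H_x = R^2\Sigma_x+RI$.  Put
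  $|v|_x = (v^TH_xv)^{1/2}$, so that $\sqrt R\,\|v\| \leq |v|_x \leq
  \sqrt{d+1}\,R\|v\|$.  The third derivative of $\Phi$ in direction
  $v$ is the third moment of $Y = R\ip{z-\bar z_x}{v}$ under~$\nu_x$.
  A centered log-concave variable satisfies $|\mathbb{E}Y^3| \leq
  2(\mathbb{E}Y^2)^{3/2}$, as shown by Bubeck and
  Eldan~\cite{bubeck15}.  So $\Phi$ is self-concordant, and
  by~\cite[Theorems~4.1.6 and~4.1.7]{nesterov04} we have, for $t =
  |x'-x|_x$,
  \begin{gather}
    (1-t)|v|_x \leq |v|_{x'} \leq |v|_x/(1-t) \qquad\text{if } t<1,
    \label{eq:sc1}\\
    e_{\nabla\Phi}(x,x') \geq t^2/(1+t). \label{eq:sc2}
  \end{gather}
  The algorithm needs $\bar\pi_j$ and $H_x$ only up to constant
  factors.  Riemann sums with $R^{O(1)}$ terms achieve this, since
  $\ln\pi_j$ and $\ln\nu_x$ are $O(R)$-Lipschitz and $H_x \succeq RI$.

  \paragraph{The clusters.}
  We use region growing~\cite{awerbuch85} with step size $\sigma =
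  c\eta/\log R$, for a small constant $c>0$.  As long as some grid
  cell contains at least $\eta m/(2s)$ unprocessed points, we start a
  new cluster $a$ with one of them as its center~$c_a$.  We compute a
  norm with
  \[
  12\,|v|_{c_a} \leq \|v\|_a \leq 24\,|v|_{c_a}.
  \]
  Let $N_k$ be the number of unprocessed points in $E_a(k\sigma)$.  A
  grid cell has diameter $O(R^{-3}) \leq \sigma$ in this norm, so $N_1
  \geq \eta m/(2s)$.  Hence $N_{k+1} \leq (1+\eta/2)N_k$ for some $k =
  O(\eta^{-1}\log R)$, and $k\sigma \leq 1$ if $c$ is small.  The
  unprocessed points in $E_a(k\sigma)$ form~$X_a$, and the other
  unprocessed points in $E_a((k+1)\sigma)$ are discarded.  When no
  cell qualifies any more, we discard the remaining points.

  This creates at most $2s/\eta$ clusters and discards at most $\eta
  m$ points, and (i) holds.  Moreover, if $a$ is created before~$b$,
  then
  \begin{equation}
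    \|p-q\|_a \geq \sigma \qquad\text{for } p \in X_a,\ q \in X_b.
    \label{eq:gap}
  \end{equation}

  \paragraph{Property (ii).}
  Take $g = \nabla\Phi/((\sqrt d+1)R)$.  Let $r = \max\{\|p-q\|_a,
  \|p-q\|_b\}$, so $r \geq \sigma$ by~\eqref{eq:gap}.
  By~\eqref{eq:sc1}, one of $|p-q|_p$ and $|p-q|_q$ is $\Omega(r)$.
  Now \eqref{eq:sc2} gives $e_{\nabla\Phi}(p,q) =
  \Omega(\min\{r,r^2\}) = \Omega(\sigma^2(1+2r))$.  So (ii) holds if
  $\Gamma$ is at least a large constant times~$\sigma^{-2}$.

  \paragraph{Property (iii).}
  We first bound the size of a cluster.  Fix $a$, and write $c$, $\bar
  z$, $\Sigma$, $H$ for $c_a$, $\bar z_{c_a}$, $\Sigma_{c_a}$,
  $H_{c_a}$.  By Markov's inequality, half of the mass of $\nu_c$ lies
  in the ellipsoid $(z-\bar z)^T\Sigma^{-1}(z-\bar z) \leq 2d$.  So
  some $z$ in this ellipsoid has $\nu_c(z) =
  \Omega(1/\sqrt{\det\Sigma})$.  For $p \in X_a$,
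  \[
  \ln\frac{\nu_p(z)}{\nu_c(z)} = R\ip{z-\bar z}{p-c}
  - \big(\Lambda(p)-\Lambda(c)-\ip{\nabla\Lambda(c)}{p-c}\big).
  \]
  As $|p-c|_c \leq 1/12$, the first term is at least $-\sqrt{2d}$, and
  the expression in parentheses is at most one by~\eqref{eq:sc1}.
  Summing over $p \in X_a$ and using~\eqref{eq:even}, we get
  \begin{equation}
    |X_a| = O\big(m\sqrt{\det\Sigma}\big)
    = O\big(mR^{-d}\sqrt{\det H}\big).
    \label{eq:mass}
  \end{equation}

  Next we use a volume argument, in the spirit of the proof that
  monotone fields have bounded variation~\cite{alberti99}.  The field
  $F = \nabla\Phi+Ry$ is continuous, and it is injective
  by~\eqref{eq:sc2}.  Let $B_a(t) = \{x : |x-c|_c \leq t\}$, and
  measure the values of fields in the dual norm $|\cdot|_c^*$, whose
  unit ball has volume $\Theta(\sqrt{\det H})$.  Let $x \in B_a(1/4)$
  and $|\zeta|_c^* < 1/16$.  For every $x'$ with $|x'-x|_c = 1/4$ we
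  have $e_F(x,x') \geq 1/64$ by~\eqref{eq:sc1}, and therefore
  \[
  \ip{F(x')-F(x)-\zeta}{x'-x} > 0 .
  \]
  By Brouwer's theorem, $F$ takes the value $F(x)+\zeta$ inside this
  sphere.  Hence $F(B_a(1/2))$ contains the open $1/16$-neighborhood
  of the connected set $F(B_a(1/4))$.  If that set has
  diameter~$\omega$, its neighborhood contains $\Omega(1+\omega)$
  disjoint open balls of radius~$1/16$.  The set
  $\nabla\Phi(B_a(1/4))$ has diameter $O(1)$ by~\eqref{eq:sc1}.  Since
  $E_a(3) \subseteq B_a(1/4)$ and $\|\cdot\|_a^* \leq |\cdot|_c^*$, it
  follows that $R\omega_a = O(1+\omega)$.  Together
  with~\eqref{eq:mass},
  \[
  \operatorname{vol} F(B_a(1/2))
  = \Omega\big(R\omega_a\sqrt{\det H}\big)
  = \Omega\big(R^{d+1}\omega_a|X_a|/m\big).
  \]

  Finally, a point $x$ lies in $O(\sigma^{-d})$ of the sets
  $B_a(1/2)$.  Indeed, by \eqref{eq:sc1} and~\eqref{eq:gap}, the
  centers of those sets are within distance one of $x$ and at least
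  $\sigma/48$ from each other in the norm $|\cdot|_x$.  As $F$ is
  injective, the sets $F(B_a(1/2))$ have the same overlap.  They all
  lie in a Euclidean ball of radius $O(R)$, because each $B_a(1/2)$
  lies in the ball $\|x\| \leq 2$.  So their volumes add up to
  $O(\sigma^{-d}R^d)$, and $\sum_a |X_a|\omega_a = O(\sigma^{-d}m/R)$.
\end{proof}

\subsection{The cluster tree}

Let $\Delta \geq 4$ be an upper bound on the spread of~$P$, and let $0
< \eps \leq 1/2$.  We scale and translate $P$ so that it lies in the
unit ball and its distances are at least~$1/\Delta$.  Note that $n =
O(\Delta^d)$.  For a large constant~$C$, set
\begin{gather*}
  \lambda = \log\frac{\log\Delta}{\eps}, \qquad
  R = 2^{C(\lambda+\sqrt{\lambda\log\Delta})}, \qquad
  h = \Big\lfloor\frac{2\log(2\Delta)}{\log R}\Big\rfloor+1,\\
  \beta = \frac{\eps^3}{10h}, \qquad \eta = \frac{\beta^2}{2h}, \qquad
  \delta = \frac{\beta\eta}{96\,\Gamma R\,(6\Gamma^2)^h}.
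\end{gather*}
We have $h = O(1+\sqrt{\lambda^{-1}\log\Delta})$ and $1/\eta =
2^{O(\lambda)} \leq R$.  So Lemma~\ref{lem:split} applies, with
$\Gamma = 2^{O(\lambda)}$, and hence $1/\delta = R^{O(1)}$.  Factors
polynomial in $h$, $1/\eps$ and $\log\Delta$ are also~$R^{O(1)}$.

The root of the \emph{cluster tree} is at level zero.  It has point
set~$P$, center~$0$, and the Euclidean norm.  A node $u$ at level less
than~$h$, with point set~$P_u$, is split by Lemma~\ref{lem:split} in
coordinates in which $E_u(1)$ is the unit ball.  The resulting
clusters are its children.  By~(i), each child $a$ satisfies $E_a(3)
\subseteq E_u(2)$.  The leaves are at level~$h$, and each contains a
single point because $R^{h/2}/\Delta > 2$.  We call these points the
\emph{survivors}.  All but $h\eta n$ points survive, and the
construction takes $nR^{O(1)}$ time.  Two survivors \emph{separate} at
the lowest node that contains both.

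\begin{lemma}
  \label{lem:margin}
  There is a field $y_0$ on the survivors with $\|y_0\| \leq 1$ such
  that $e_{y_0}(p,q) \geq (2\Gamma R)^{-\ell-1}$ whenever $p$ and $q$
  separate at level~$\ell$.
\end{lemma}
\begin{proof}
  Let $g_u$ be the field of Lemma~\ref{lem:split}(ii) for the
  node~$u$, so $\|g_u\|_u^* \leq 1$.  Let $t = 1/(2\Gamma R)$, let
  $u_0,\dots,u_h$ be the nodes containing~$p$, and define
  \[
  y_0(p) = \frac 12\sum_{k=0}^{h-1} t^k g_{u_k}(p).
  \]
  By~(i), $\|\cdot\|_u^* \leq \Gamma R\,\|\cdot\|_a^*$ for a child $a$
  of~$u$.  So the terms with $k \geq j$ contribute a vector of length
  at most $t^j$ in the norm $\|\cdot\|_{u_j}^*$.  In particular,
  $\|y_0(p)\| \leq 1$.

  Let $p$ and $q$ separate at level $\ell$ into the children $a$
  and~$b$.  The terms with $k<\ell$ contribute a non-negative amount
  to $e_{y_0}(p,q)$.  The term $k=\ell$ contributes at least
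  $t^{\ell+1}(1+\|p-q\|_a+\|p-q\|_b)$.  The remaining terms contribute
  at least $-t^{\ell+1}(\|p-q\|_a+\|p-q\|_b)$.
\end{proof}

\section{A portal graph of small treewidth}

We call a positive number \emph{moderate} if it and its reciprocal are
at most $(\Delta/\eps)^{O(1)}$.

For each node $u$ we take from a grid a set $Z_u \subseteq E_u(3)$ of
$O(\delta^{-d})$ \emph{portals}, such that every point of $E_u(3)$ is
within distance $\delta$ of $Z_u$ in the norm $\|\cdot\|_u$.  Let $V$
consist of $P$ and all portals, so $|V| = nR^{O(1)}$.  Each
$E_u(\delta)$ contains a Euclidean ball of the moderate radius
$\delta(\Gamma R)^{-h}$.  We can therefore shift the portals slightly,
in one sweep along the first coordinate, so that all distances in $V$
are moderate.

Order the survivors by a depth-first traversal of the cluster tree.
For each node~$u$, partition the survivors in $P_u$ using a grid of
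$O(\delta^{-d})$ cells of $\|\cdot\|_u$-diameter at most~$\delta$.  A
survivor that is alone in its cell is \emph{lonely in~$u$}.  In every
other cell we join the survivors into a path, following their order.
The edges of these paths are the \emph{links} of~$u$.  For a point $p$
on such a path, let $p^u$ be one of its neighbors on the path.

The \emph{portal graph} $G$ has vertex set~$V$.  For every node $u$ it
contains
\begin{itemize}
\item all edges among the portals of $u$ and of the children of~$u$;
\item all edges between $Z_u$ and~$P_u$;
\item all edges between a point that is lonely in $u$ and the rest
  of~$P_u$;
\item the links of~$u$.
\end{itemize}
This graph is connected.  An \emph{elimination tree} of $G$ is a
rooted tree on $V$ in which every edge of $G$ joins a vertex to one of
its ancestors.  Its root-to-leaf paths are the bags of a tree
decomposition.

\begin{lemma}
  \label{lem:depth}
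  The graph $G$ and an elimination tree of depth $R^{O(1)}$ can be
  computed in $nR^{O(1)}$ time.
\end{lemma}
\begin{proof}
  Let $Y_u$ consist of the portals of $u$ and its children, the points
  lonely in~$u$, and the endpoints of all links whose endpoints
  separate at~$u$.  Such a link belongs to $u$ or to an ancestor
  of~$u$.  These nodes have $O(h\delta^{-d})$ paths, and each path
  visits the children of $u$ in order.  Hence $|Y_u| = R^{O(1)}$.

  Assign each portal and each survivor to the highest node $u$ whose
  set $Y_u$ contains it.  Replace each node by a path through the
  vertices assigned to it.  Attach each discarded point as a leaf
  below the lowest node that contains it.  The resulting tree has
  depth~$R^{O(1)}$.  Every edge of $G$ has, for some~$u$, one endpoint
  in $Y_u$ and the other in $Y_u \cup P_u$, so it joins a vertex to an
  ancestor.
\end{proof}

We now show that $G$ can imitate any graph on $P$ with bounded
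degrees.  We use two sets of weights.  The weights $w^1$ live on edges
of $G$ between data points, and only they count towards the degrees.
The weights $w^2$ may use all edges of~$G$.

\begin{theorem}
  \label{thm:structure}
  Let $w^*$ be weights on $P$ with all degrees at most $1/\eps$ and
  $Q(w^*) \leq nf^2$, where $f>0$.  There are non-negative weights
  $w^1$ and $w^2$ as above such that
  \begin{gather}
    \max_{p \in P}\deg_{w^1}(p) \leq \frac{2h+1}{\eps}, \qquad
    \sum_{p \in P}\big(\deg_{w^*}(p)-\deg_{w^1}(p)\big)_+
    \leq \frac{2\beta^2n}{\eps}, \label{eq:deg}\\
    \sum_{x \in V}\|v_{w^1+w^2}(x)-v_{w^*}(x)\| \leq 4\beta nf,
    \label{eq:force}
  \end{gather}
  where $v_{w^*}(x) = 0$ for a portal~$x$.
\end{theorem}
\begin{proof}
  It suffices to prove the following claim.  \emph{Let $y$ be a field
    on $V$ with $\|y\| \leq 1$ and $e_y \geq 0$ on all edges of~$G$.
    Then some $w^1$ satisfies \eqref{eq:deg} and}
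  \begin{equation}
    W(w^1,y) \leq W(w^*,y)+4\beta nf . \label{eq:claim}
  \end{equation}
  Indeed, the force vectors $v_{w^1+w^2}$ with $w^1$
  satisfying~\eqref{eq:deg} form a polyhedron, which is non-empty by
  the claim for $y=0$.  Suppose none of them
  satisfies~\eqref{eq:force}.  By the separation theorem
  and~\eqref{eq:work}, there is then a field with $\|y\| \leq 1$ and
  $W(w^1+w^2,y) > W(w^*,y)+4\beta nf$ for all such $w^1$ and
  all~$w^2$.  Since $w^2$ can be arbitrarily large, $e_y \geq 0$ on
  all edges of~$G$.  Taking $w^2 = 0$ contradicts the claim.

  \paragraph{The field varies little on most clusters.}
  Let $y$ be as in the claim, and let $o_u$ be the diameter of
  $y(Z_u)$ in the norm $\|\cdot\|_u^*$.  Suppose that a point $x \in
  E_u(2)$ has a value $y(x)$ such that $y$ is monotone on $Z_u \cup
  \{x\}$.  Then
  \begin{equation}
    \|y(x)-y(z)\|_u^* \leq 3o_u \qquad\text{for all } z \in Z_u.
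    \label{eq:enclose}
  \end{equation}
  To see this, let $s = y(x)-y(z)$, choose $r$ with $\|r\|_u = 1$ and
  $\ip sr = \|s\|_u^*$, and let $z' \in Z_u$ be within distance
  $\delta \leq 1/2$ of $x+r$.  Since $e_y(x,z') \geq 0$,
  \[
  \tfrac 12\|s\|_u^* \leq \ip s{z'-x} \leq \ip{y(z')-y(z)}{z'-x}
  \leq \tfrac 32 o_u .
  \]

  The field $y$ is monotone on the portals of $u$ and its children.
  Assume first that it is strictly monotone there, and extend it from
  these portals to $\Reals^d$ by Lemma~\ref{lem:extend}(b).  The
  extension satisfies~\eqref{eq:enclose} on all of $E_u(2)$.  After
  subtracting a constant vector and scaling, we can apply
  Lemma~\ref{lem:split}(iii) and obtain
  \[
  \sum_{a \text{ child of } u}|P_a|\,o_a
  \leq \frac{3\Gamma}{R}\,|P_u|\,o_u .
  \]
  The non-strict case follows by applying this to $y(x)+tx$ and
  letting $t \to 0^+$.  The root has $o_u \leq 2$, so the sum of
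  $|P_u|o_u$ over level $\ell$ is at most $2n(3\Gamma/R)^\ell$.

  Call a survivor \emph{good} if, for every $\ell<h$, the node $u$ at
  level $\ell$ that contains it has $o_u \leq
  (2/\eta)(3\Gamma/R)^\ell$.  All other points of $P$ are \emph{bad}.
  By Markov's inequality, at most $2h\eta n = \beta^2n$ points are
  bad.

  \paragraph{Rerouting the edges.}
  Define $\hat y = y+\beta y_0$ on the good points.  We build $w^1$
  from the zero weights by considering each pair $p,q$ of good points.
  Let them separate at the node $u$ at level~$\ell$.

  If $p$ or $q$ is lonely in~$u$, then $pq$ is an edge of~$G$, and we
  add $w^*_{pq}$ to its weight.  In this case $0 \leq e_y(p,q) \leq
  e_{\hat y}(p,q)$.

  Otherwise we add $w^*_{pq}$ to each of the links $pp^u$ and~$qq^u$.
  Let $z \in Z_u$ be within distance $\delta$ of $(p+q)/2$.
  Using~\eqref{eq:enclose},
  \begin{align*}
    0 \leq e_y(p,z)+e_y(q,z)
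    &= \tfrac 12 e_y(p,q)+\ip{y(p)+y(q)-2y(z)}{\tfrac{p+q}{2}-z}\\
    &\leq \tfrac 12 e_y(p,q)+6\delta o_u .
  \end{align*}
  Also by~\eqref{eq:enclose}, both $e_y(p,p^u)$ and $e_y(q,q^u)$ are
  at most $6\delta o_u$.  Since $p$ is good, our choice of $\delta$
  gives $24\delta o_u \leq \beta(2\Gamma R)^{-\ell-1}$.  By
  Lemma~\ref{lem:margin},
  \[
  0 \leq e_y(p,p^u)+e_y(q,q^u) \leq e_y(p,q)+24\delta o_u
  \leq e_{\hat y}(p,q).
  \]

  A point equals $p^u$ for at most two points $p$ on each level, which
  gives the first bound in~\eqref{eq:deg}.  Degree is lost only
  through edges of $w^*$ with a bad endpoint.  These have total weight
  at most $\beta^2n/\eps$, which gives the second bound.

  \paragraph{Comparing the work.}
  The two cases show that $\hat y$ is monotone on the good points, and
  that $W(w^1,y)$ is at most the sum of $w^*_{pq}e_{\hat y}(p,q)$ over
  the good pairs.  By Lemma~\ref{lem:extend}(a), we can extend $\hat
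  y$ to a monotone field on $P$ with $\|\hat y\| \leq 2$.  Then
  $W(w^1,y) \leq W(w^*,\hat y)$.  We have $\|\hat y-y\| \leq \beta$ at
  good points and $\|\hat y-y\| \leq 3$ at bad points.  So
  \eqref{eq:work} and the Cauchy--Schwarz inequality give
  \[
  W(w^*,\hat y)-W(w^*,y) \leq \sqrt{nf^2}\cdot\sqrt{\beta^2n+9\beta^2n}
  \leq 4\beta nf,
  \]
  which proves~\eqref{eq:claim}.
\end{proof}

\section{The algorithm}

The algorithm builds the portal graph, finds good weights on it, and
converts them into weights on~$P$.  The last two steps use the
following result.

\begin{theorem}[{Dong, Lee, and Ye~\cite[Theorem~1.3]{dong21}}]
  \label{thm:dly}
  Consider minimizing $\ip cx$ subject to $Ax=b$ and $x \in K =
  K_1\times\dots\times K_N$.  Here $A$ has full row rank, and each
  $K_i$ is a convex set of constant dimension with a constant-time
  membership test.  Join two rows of $A$ if some block has non-zero
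  entries in both, and let a tree decomposition of this graph of width
  $\tau$ be given.  Suppose that $K$ has diameter~$r_1$, that $K$
  contains a ball of radius $r_0$ around some solution of $Ax=b$, and
  that a ball of radius $r_0$ is known in each~$K_i$.  Then for $0 <
  \xi \leq 1/2$ we can find a feasible point whose value is within
  $\xi\|c\|r_1$ of the minimum, in expected time
  $N\tau^2\log^{O(1)}(Nr_1/(r_0\xi))$.
\end{theorem}

In both applications the radii and the accuracy are moderate, $N =
nR^{O(1)}$, and $\tau = R^{O(1)}$.  The expected time is then
$nR^{O(1)}$.

\subsection{Optimizing over the portal graph}

We may assume $\alpha < 1-\eps$, as otherwise the empty graph will do.
Weights with deficit at most $\alpha$ then give some point degree at
least~$\eps/2$.  Applying~\eqref{eq:work} to $y(p)=p$ shows that
$\sqrt{n\OPT_\alpha} \geq \eps/(2\Delta^2)$.  A path with unit weights
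shows that $\OPT_\alpha \leq 16n$.

For a guess $f$ of $\sqrt{\OPT_\alpha/n}$, we look for weights
$w^1,w^2$ and vectors $\bar v(x)$, with $\bar v = 0$ at the portals,
such that
\begin{equation}
  \begin{aligned}
    \max_p\deg_{w^1}(p) &\leq 4h/\eps, &\qquad
    D(w^1) &\leq \alpha+6\eps,\\
    \sum_{p \in P}\|\bar v(p)\|^2 &\leq (1+\eps)nf^2, &
    \sum_{x \in V}\|v_{w^1+w^2}(x)-\bar v(x)\| &\leq 5\beta nf.
  \end{aligned}
  \label{eq:program}
\end{equation}

\begin{lemma}
  \label{lem:solve}
  In expected time $nR^{O(1)}$ we can find a moderate $f \leq
  (1+\eps)\sqrt{\OPT_\alpha/n}$ and a solution of~\eqref{eq:program}
  in which $w^1+w^2$ is moderate on every edge of~$G$.
\end{lemma}
\begin{proof}
  Suppose that $f$ is moderate and $nf^2 \geq \OPT_\alpha$.  Apply
  Lemma~\ref{lem:degree} to an optimal solution, then apply
  Theorem~\ref{thm:structure}, and put $\bar v = v_{w^*}$.  This
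  solves the tighter system whose right-hand sides are $3h/\eps$,
  $\alpha+5\eps$, $nf^2$ and $4\beta nf$.  By~\eqref{eq:work} with
  $y(x)=x$, the weights of this solution are at most a moderate
  number, because the distances in $V$ are moderate.

  We write the tighter system in the form of Theorem~\ref{thm:dly}.
  Each weight is a block.  Each vertex has $O(1)$ blocks, holding its
  degree, its vector~$\bar v$, and its error $v_{w^1+w^2}-\bar v$,
  each together with an upper bound on its term
  in~\eqref{eq:program}.  Each vertex has $O(1)$ equations that tie
  these to the incident weights, and three more equations express the
  three sums.  We add to every equation the difference of two new
  non-negative variables, minimize the sum of the new variables, and
  truncate all blocks to boxes of moderate size.  The new variables
  provide full rank and a moderate inner radius.  By
  Lemma~\ref{lem:depth}, the width is~$R^{O(1)}$.

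  The minimum is zero, so we can make the total violation smaller than
  any given moderate number.  The result satisfies~\eqref{eq:program},
  even after we add a small moderate amount to $w^2$ on every edge.

  We start with $f = \eps/(2n\Delta^2)$ and multiply $f$ by $1+\eps$
  until this procedure returns a solution of~\eqref{eq:program}.  This
  takes $R^{O(1)}$ rounds.
\end{proof}

\subsection{Removing the portals}

Two problems remain.  The weights use portals, and the error in the
forces is small only as a sum of lengths.  If it were concentrated on
a few points, it would dominate the sum of squares.  We spread it out
with a divisible sandpile~\cite{levine09}.

\begin{lemma}
  \label{lem:remove}
  Given the output of Lemma~\ref{lem:solve}, we can compute in
  expected time $nR^{O(1)}$ a set $A \subseteq P$ with $|A| \leq
  5\beta n/\eps$ and weights $w$ on $P$ with $nR^{O(1)}$ edges, such
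  that $w_{pq} \geq w^1_{pq}$ for all $p,q \notin A$, and $\|v_w(p)\|
  \leq \|\bar v(p)\|+2\eps f$ for all $p \in P$.
\end{lemma}
\begin{proof}
  Let $L$ be the Laplacian of $w^1+w^2$, let $v = v_{w^1+w^2}$, and
  let $m(x) = \|v(x)\|$.  Give each data point the capacity $\kappa(p)
  = \|\bar v(p)\|+\eps f$, and each portal the capacity zero.
  By~\eqref{eq:program}, every set $S \subseteq V$ satisfies
  \begin{equation}
    \sum_{x \in S}\big(m(x)-\kappa(x)\big)
    \leq 5\beta nf-\eps f\,|S \cap P|.
    \label{eq:excess}
  \end{equation}

  \paragraph{Choosing $A$.}
  Consider the linear program that minimizes $\sum_x\varphi(x)$
  subject to $\varphi \geq 0$ and $L\varphi \geq m-\kappa$.
  By~\eqref{eq:excess}, the average $s$ of $\kappa-m$ over $V$ is at
  least $\eps nf/(2|V|)$.  Since $G$ is connected with moderate
  weights, $L\varphi = m-\kappa+s$ has a solution whose entries are
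  moderate.  So, with one slack variable per row,
  Theorem~\ref{thm:dly} applies.

  The pointwise minimum of two feasible vectors is feasible.  Hence an
  optimal solution $\varphi^*$ lies below every feasible vector.  On
  its support $S$ we have $L\varphi^* = m-\kappa$, since otherwise we
  could decrease one entry.  The sum of $L\varphi^*$ over $S$ is
  non-negative, so \eqref{eq:excess} gives $|S \cap P| \leq 5\beta
  n/\eps$.

  We compute a feasible $\varphi$ whose value is within $\xi$ of the
  optimum.  Then $\varphi \leq \varphi^*+\xi$, so $\psi =
  (\varphi-\xi)_+$ is supported in~$S$.  For a small enough
  moderate~$\xi$,
  \begin{equation}
    m \leq L\psi+\kappa+r, \qquad\text{where } r \geq 0 \text{ and }
    \textstyle\sum_x r(x) \leq \eps f.
    \label{eq:super}
  \end{equation}
  Let $A = \{p \in P : \psi(p)>0\}$.

  \paragraph{Spreading the forces.}
  For each $p \in A$ we create a copy $p'$ at the same position.  We
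  move all edges of $p$ to~$p'$, and join $p$ to $p'$ with weight
  $\kappa(p)/\psi(p)$.  The force $v(p)$ now acts on~$p'$.  We move
  the values of $v$, $m$, $\psi$ and $r$ from $p$ to~$p'$, and leave
  $\kappa$ at~$p$.  Let $L'$ be the new Laplacian.  Then
  $(L'\psi)(p')$ equals the old value of $(L\psi)(p)$
  plus~$\kappa(p)$, and $(L'\psi)(p) = -\kappa(p)$.  So
  \eqref{eq:super} holds with $L'$ in place of~$L$.

  Let $Z$ be the set of portals and copies.  Keeping $P$ fixed, we
  displace the vertices of $Z$ by $(L'_{ZZ})^{-1}v_Z$.  This makes
  their forces zero, and the forces on $P$ become $Tv$, where
  \[
  Ta = a_P-L'_{PZ}(L'_{ZZ})^{-1}a_Z .
  \]
  The matrix $T$ is non-negative and its columns sum to one, since
  $T_{px}$ is the probability that the random walk from $x$ first
  meets $P$ at~$p$.  Moreover $T\kappa = \kappa_P$, and $TL'\psi = 0$
  because $\psi$ now vanishes on~$P$.  By~\eqref{eq:super}, the new
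  force at $p \in P$ has length at most
  \[
  (Tm)(p) \leq \kappa(p)+\eps f = \|\bar v(p)\|+2\eps f .
  \]

  \paragraph{Eliminating $Z$.}
  A star with center $z$ and weights $c_x$ is \emph{balanced} if
  $\sum_x c_x(x-z) = 0$.  Replacing it by the clique with weights
  $c_xc_{x'}/\sum_{x''} c_{x''}$ changes no force.  The star of each
  $z \in Z$ is balanced, so we can remove the vertices of $Z$ one by
  one.  Weights between data points only increase.

  To avoid large cliques, we first split a balanced star with $k$
  edges into $O(k)$ balanced stars of constant size.  The vector with
  all $t_x = 1/2$ satisfies the $d+1$ equations $\sum_x t_xc_x(x-z) =
  0$ and $\sum_x t_x = k/2$.  While $t$ has $d+2$ fractional entries,
  we change these entries, preserving the equations, until one of them
  reaches zero or one.  After $O(k)$ time, the weights $t_xc_x$ and
  $(1-t_x)c_x$ form two balanced stars with at most $k/2+d+1$ edges
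  each.  We recurse until the size is at most $4(d+1)$, in total time
  $O(k\log k)$.

  In the elimination tree of Lemma~\ref{lem:depth}, let each copy $p'$
  take the place of~$p$, and make $p$ a leaf below it.  We remove the
  vertices of $Z$ from the bottom up, merging parallel edges.  By
  induction, every edge with an endpoint in $Z$ keeps joining a vertex
  to an ancestor.  Indeed, when $z$ is removed, each of its neighbors
  is an ancestor of $z$ or a data point below~$z$.  So the stars have
  total size $|V|R^{O(1)}$.  Gaussian elimination in the same order
  computes the displacements in $|V|R^{O(1)}$ time.
\end{proof}

Consider the weights $w$ of Lemma~\ref{lem:remove}.
By~\eqref{eq:program} and the triangle inequality,
\[
\sqrt{Q(w)} \leq (\sqrt{1+\eps}+2\eps)\sqrt n f
\leq (1+6\eps)\sqrt{\OPT_\alpha}.
\]
The edges of $w^1$ that meet $A$ have total weight at most
$(4h/\eps)|A| \leq 2\eps n$, so $D(w) \leq \alpha+14\eps$.  Dividing
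all weights by $1+6\eps$ gives $Q \leq \OPT_\alpha$, and it raises the
deficit by at most~$12\eps$.  Running the algorithm with $\eps/26$ in
place of $\eps$ proves our main result.

\begin{theorem}
  \label{thm:main}
  Fix $d \geq 1$.  Given $n$ points in $\Reals^d$ with spread at most
  $\Delta$, where $\Delta \geq 4$, and numbers $0 \leq \alpha < 1$ and
  $0 < \eps \leq 1/2$, we can compute weights $w$ with $Q(w) \leq
  \OPT_\alpha$ and $D(w) \leq \alpha+\eps$.  The expected running time
  in the Real-RAM model and the number of edges are
  \[
  n \cdot 2^{O(\lambda+\sqrt{\lambda\log\Delta})},
  \qquad\text{where } \lambda = \log\frac{\log\Delta}{\eps}.
  \]
  This is $n^{1+o(1)}$ whenever $\Delta = n^{O(1)}$ and $1/\eps =
  n^{o(1)}$.
\end{theorem}

For the hard graph, apply the theorem with $\alpha = 0$ and
accuracy~$\eps^3$.  At most $\eps n$ points then have degree below
$1-\eps$.  Dividing the weights by $1-\eps$ gives all other points
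degree at least one, with $Q \leq (1+O(\eps))\OPT_0$.

\section{Two lower bounds}
\label{sec:lower}

\subsection{Satisfying every degree constraint}

In the Hitting Set problem we are given two sets $A$ and $B$ of $m$
vectors in $\{0,1\}^{c\log m}$.  We must decide whether some $a \in A$
has $\ip ab \neq 0$ for all $b \in B$.  The Hitting Set Conjecture of
Abboud, Vassilevska Williams, and Wang~\cite{abboud16} states that
there is no $\xi>0$ such that this can be done in $O(m^{2-\xi})$ time
for every constant~$c$.  We take it to include randomized algorithms.

We use the dimension reduction of Saha, Xu, and
Ye~\cite[Lemmas~3.1 and~4.5]{saha26}, which improves on work of
Williams~\cite{williams18} and Chen~\cite{chen20}.  For all constants
$c$ and $\gamma>0$, it gives a constant $k$ for which the following
holds.  In $O(m^{1+\gamma})$ time we can compute vectors
$\phi(a),\phi'(b) \in \Ints^k$ and a set $T \subseteq \Ints$, all
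involving only integers of absolute value $O(m^\gamma)$, such that
$\ip ab = 0$ if and only if $\ip{\phi(a)}{\phi'(b)} \in T$.

\begin{theorem}
  \label{thm:hard}
  Let $0 \leq \rho < 1/2$ and $0 < \xi < 1-2\rho$.  Suppose that for
  every fixed $d$ there is an algorithm that, given $n$ points in
  $\Reals^d$ with $O(\log n)$-bit integer coordinates, computes in
  $O(n^{2-2\rho-\xi})$ time weights with all degrees at least one and
  $Q = O(n^\rho)\cdot\OPT_0$.  Then the Hitting Set Conjecture is
  false.
\end{theorem}
\begin{proof}
  Let $\gamma>0$ be small and $U = \lceil m^\gamma\rceil$.  In this
  proof the exponent in $U^{O(1)}$ is an absolute constant, and $m$ is
  large.  Apply the dimension reduction with~$\gamma/3$.  Replace $a$
  by the tensor square of $(\phi(a),1)$, and replace $b$ by the
  negated tensor squares of $(\phi'(b),-t)$ for all $t \in T$.  After
  renaming, we have sets $A,B \subseteq \Ints^k$ for a constant~$k$,
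  with $|A| \leq m$, $|B| \leq mU$, entries in $[-U,U]$, and $\ip ab
  \leq 0$ for all pairs.  Call $a$ and $b$ \emph{partners} if $\ip ab
  = 0$.  We must decide whether every $a \in A$ has a partner.

  We first ensure that each $b$ has at most $2U^2$ partners.  For each
  $b$ in turn, $O(mU^{-2}\log m)$ random samples from $A$ distinguish
  with high probability between fewer than $U^2$ and more than $2U^2$
  partners.  If the test reports many partners, we scan $A$ and delete
  them.  There are at most $m/U^2$ scans, so the total time is
  $O(m^2U^{-1}\log m)$.

  \paragraph{The points.}
  Let $K = kU^2+1$ and $r = 1/(2k(K+1)U)$.  In $\Reals^{k+1}$, define
  \[
  p_a = (a,\|a\|^2), \qquad q_b = (Kb,-K), \qquad
  g_{a,s} = (a+rs,\|a+rs\|^2+r^2),
  \]
  where $s$ ranges over the $2k$ signed unit coordinate vectors.  The
  $q_b$ and $g_{a,s}$ are the \emph{sites}.  The affine function
  $\ell_a(x,t) = 2\ip ax-\|a\|^2-t$ vanishes at~$p_a$.  At $q_b$, for
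  a partner $b$ of~$a$, its value lies in $[1,K]$.  At all other
  sites, and at $p_{a'}$ for $a' \neq a$, its value is at most~$-r^2$.

  The set $P$ consists of the points $p_a$ and $M \geq 2$
  \emph{copies} of each site.  The copies are distinct points whose
  centroid is the site.  They differ from it only in the last
  coordinate, by a sufficiently small inverse polynomial in~$m$.  So
  $n = O(mUM)$.  We will choose $M$ between $U$ and a polynomial
  in~$m$, so after scaling the coordinates are $O(\log n)$-bit
  integers.

  \paragraph{A good graph reveals partners.}
  Let $w$ have all degrees at least one.  Call $a$ \emph{revealed} if
  $p_a$ is adjacent to a copy of $q_b$ for some partner $b$ of~$a$.
  If $a$ is not revealed, the linear part of $\ell_a$ maps $v_w(p_a)$
  to a number at most $-r^2/2$, so $\|v_w(p_a)\| \geq U^{-O(1)}$.
  Thus at most $U^{O(1)}Q(w)$ vectors are not revealed.

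  \paragraph{Partners yield a good graph.}
  Suppose that every $a$ has a partner~$b$.  Join $p_a$ to $q_b$ with
  weight one.  Cancel the first $k$ coordinates of the force at $p_a$
  with edges to the sites $g_{a,s}$, of total weight $\|Kb-a\|_1/r$.
  Since $\ell_a(g_{a,s}) = -2r^2$, the linear part of $\ell_a$ maps
  the remaining force to $\ell_a(q_b)-2r\|Kb-a\|_1 \in [0,K]$.  We
  cancel this with equal weights on two opposite sites $g_{a,\pm s}$.
  The force at $p_a$ is now zero, and all weights and lengths are at
  most~$U^{O(1)}$.

  Divide each edge evenly among the $M$ copies of its site.  Join the
  copies of each site by a path with unit weights, which satisfies
  their degree constraints and adds negligible forces.  Each site is
  used by at most $2U^2$ points~$p_a$, so each copy has force at most
  $U^{O(1)}/M$.  Hence $\OPT_0 \leq U^{O(1)}m/M$.

  \paragraph{The reduction.}
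  We run the assumed algorithm on~$P$.  If every $a$ has a partner, at
  most $n^\rho U^{O(1)}m/M$ vectors are not revealed.  For a suitable
  $M = m^{\rho/(1-\rho)}U^{O(1)}$, this is at most $m/U^2$.  So if
  more than $m/U^2$ vectors are not revealed, some $a$ has no partner.
  Otherwise we check those vectors by brute force in $O(m^2/U)$ time.
  Since $n \leq m^{1/(1-\rho)}U^{O(1)}$, the total time is
  $O(m^{2-\xi+O(\gamma)}+m^{2-\gamma}\log m)$.  We choose $\gamma$
  small compared with~$\xi$, and independent of~$c$.
\end{proof}

\subsection{The Delaunay triangulation}

\begin{theorem}
  \label{thm:delaunay}
  Every Delaunay triangulation of $n$ points in the plane supports
  weights with all degrees at least one and $Q = O(n^2)\cdot\OPT_0$.
  For infinitely many $n$ there is a set of $n$ points on which all
  weights supported on a Delaunay triangulation, with deficit at
  most~$1/4$, have $Q = \Omega(n^2)\cdot\OPT_0$.
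\end{theorem}
\begin{proof}
  Join each point to one nearest neighbor with weight one.  These are
  Delaunay edges, and each point is incident to $O(1)$ of them.  So $Q
  = O(nr^2)$, where $r$ is the largest nearest neighbor distance,
  attained at~$p$, say.  Let $y(x)$ be the vector of the signs of the
  coordinates of $x-p$.  This field is monotone, and $e_y(p,q) =
  \|q-p\|_1 \geq r$ for all $q \neq p$.  By~\eqref{eq:work},
  $\sqrt{2n\OPT_0} \geq r$, which proves the first claim.

  For the second claim, let $n = 3k$ with $k$ large, and let $r =
  k/(2\pi)$.  Put $k$ \emph{middle} points on the circle of radius $r$
  about the origin, at the angles $2\pi j/k$.  Put $k$ points on each
  of the circles of radius $r \pm 1/4$, at the angles $2\pi(j+1/2)/k$.
  The three cycles with weights $1/2$ show that $\OPT_0 = O(1/n)$.

  No Delaunay edge joins two middle points.  If they are consecutive,
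  their open diametral disk contains a data point on each side of the
  segment between them, and every open disk with both on its boundary
  contains one of these two.  If they are not consecutive, such a disk
  either is bounded by the middle circle, or contains one of the two
  open arcs between them.  Again it contains a data point.

  Let $y(x) = \varphi\,x/\|x\|$, where $\varphi$ is $0$, $1/2$ and $1$
  on the inner, middle and outer circle.  The Cauchy--Schwarz
  inequality gives $e_y(x,x') \geq (\varphi-\varphi')(\|x\|-\|x'\|)$.
  So $y$ is monotone, and $e_y \geq 1/8$ on every Delaunay edge at a
  middle point.  If $D(w) \leq 1/4$, then the degrees of the middle
  points add up to at least $n/24$, because $(1-t)_+^2 \geq 1-2t$.
  By~\eqref{eq:work}, $\sqrt{nQ(w)} \geq n/192$, and so $Q(w) =
  \Omega(n)$.
\end{proof}

\section{Conclusion}

In fixed dimension, a small allowance in the degree constraints makes
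it possible to fit a graph in almost-linear time, and the Hitting Set
Conjecture implies that some allowance is needed.  Our lower bound
requires a large dimension.  It leaves open whether the hard graph of
a planar point set can be approximated in almost-linear time with all
of its constraints satisfied.

The running time depends on the spread, and we do not know how to
remove this dependence.  The factor $n^{o(1)}$ is also too large for
practical use.  It arises because the loss $\Gamma$ is paid once on
every level of the cluster tree.  A hierarchy derived from a single
transport map for the whole data set might avoid this, and lead to a
portal graph of polylogarithmic treewidth.

\end{document}
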